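# Infinitely many steps of replica symmetry breaking in the minority game

Claude

*Autonomous unpublished manuscript*

**Abstract -** We consider the minority game with $N$ agents, $P$ information patterns and two independent random $\pm1$ strategies per agent, at any limiting ratio $\alpha=\lim P/N\in(0,\infty)$. De Martino and Marsili described its best Nash equilibria with one step of replica symmetry breaking and expected the exact solution to need infinitely many. We prove this in the following form. The least total loss is of order $N$. The profiles whose loss exceeds it by at most $\varepsilon$ extend to a Hamming distance $\varepsilon^{2+o(1)}N$ from the optimum, and no further, with probability tending to one as $N\to\infty$ and then $\varepsilon\to0$. Their overlaps with the optimum therefore take infinitely many values. We also show that at the optimum a fraction $t^{2+o(1)}$ of the agents are within a small margin $t$ of indifference. Finally, for every market impact parameter $0<\eta<1$, a positive fraction of the agents play mixed strategies in the ground state. This fraction is $(1-\eta)^{2+o(1)}$ as $\eta\to1$.

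## 1 Introduction

In the minority game [1], agents respond to a public signal by buying or selling, and the smaller group is rewarded. Each agent chooses between two fixed random strategies. The statistical mechanics approach [2,3] describes stationary states as minima of a disordered hamiltonian $H_\eta$, where $\eta$ measures how far agents allow for their own market impact. At $\eta=1$ the hamiltonian is the total loss of the agents, and its local minima are Nash equilibria (NE).

De Martino and Marsili [4] argued that the ground states at $\eta=1$ require replica symmetry breaking (RSB) for every $\alpha$. They computed a one-step solution and drew a phase diagram, whose instability line was later corrected in [5]. The diagram has regions at $\eta<1$ in which all agents play pure strategies, and in one of them the loss per agent vanishes. They expected the exact solution to need infinitely many steps.

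The closest rigorous work concerns Gaussian spin glasses. Auffinger, Chen and Zeng [6] proved that the zero-temperature Parisi measure of the Sherrington–Kirkpatrick (SK) model has infinite support. Full RSB in the zero-field SK model was established recently [7], and Sellke [8] related full RSB to marginal stability in spherical models. These results go through the Parisi formula, which sees energies on the scale $N$. A variational formula is now also available for the Gaussian Ising perceptron [9]. In the physics literature on the SK model, a stability argument bounds the density of small local fields [10,11]. The replica solution predicts that this bound is saturated, and it predicts low-energy excitations of all sizes [12].

In this paper we prove infinite RSB for the minority game with its original binary strategies. We work directly with the states whose energy is within $O(1)$ of the minimum, using neither a formula for the free energy nor a perturbation of $H_1$. First we show that every near-optimal profile has many nearly indifferent agents. Then we use a feature of the game: the two strategies of an agent are independent samples from one distribution. A collision inequality for such samples turns nearly indifferent agents into collective excitations at every small scale. Finally we return to the phase diagram.

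## 2 The model

### 2.1 Basic definitions

Let $P/N\to\alpha\in(0,\infty)$. Agent $i$ has two *strategies* $g_{i,+},g_{i,-}\in\{\pm P^{-1/2}\}^P$, all independent and uniform. Put $\omega_i=(g_{i,+}+g_{i,-})/2$ and $\xi_i=(g_{i,+}-g_{i,-})/2$. For $x\in\mathbb R^N$ let

$$A(x)=\sum_i(\omega_i+x_i\xi_i),\qquad H_\eta(x)=\|A(x)\|^2+\eta\sum_i\|\xi_i\|^2(1-x_i^2).$$

On $[-1,1]^N$ this is the hamiltonian of [4], with the diagonal terms of the quadratic form included, as the limiting cases $H_0$ and $H_1$ given there require. We write $H=H_1$.

In a *profile* $s\in\{\pm1\}^N$, agent $i$ has mean payoff $-g_{i,s_i}\cdot A(s)$, and $H(s)$ is the total loss. Let $J_{ij}=\xi_i\cdot\xi_j$ for $i\ne j$, let $J_{ii}=0$, and let $h_i(x)=-\xi_i\cdot(A(x)-x_i\xi_i)$. Then

$$H(x+y)=H(x)-2h(x)\cdot y+y\cdot Jy,\qquad h(x+y)=h(x)-Jy.\tag{1}$$

The *margin* of agent $i$ is $\Delta_i(s)=s_ih_i(s)$. Switching strategy costs the agent $2\Delta_i$ and raises $H$ by $4\Delta_i$. Thus $s$ is a NE when all margins are nonnegative.

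Since $H$ is affine in each coordinate, its minimum $H^*$ on the cube is attained at a profile $s^*$, the best NE. To break ties, we give each strategy an independent uniform label and always choose the minimizer with the least total label.

Let $d(s,s')$ be the number of agents on which two profiles differ, divided by $N$. Their overlap is $1-2d$. Define

$$\nu_s(t)=\frac1N\#\{i:\Delta_i(s)\le t\},\qquad D(\varepsilon)=\max\{d(s,s^*):H(s)\le H^*+\varepsilon\}.$$

We write $\ell(t)=\log(3+1/t)$. Constants $c,C>0$ depend only on $\alpha$ and may change from line to line. From now on $o(1)$ and "with high probability" refer to $N\to\infty$ with all other parameters fixed.

### 2.2 Results

**Theorem 1.** *For every $\alpha>0$ and every sufficiently small $\varepsilon>0$,*

$$\mathbb P\Big(\varepsilon^2\ell(\varepsilon)^{-C}\le D(\varepsilon)\le\varepsilon^2\ell(\varepsilon)^{8}\Big)\ge1-\frac{C}{\ell(\varepsilon)}-o(1).$$

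In a $k$-step scheme, the overlaps between states of energy $H^*+O(1)$ have at most $k+1$ limiting values. Theorem 1 excludes this for every $k$. Indeed, take $\varepsilon_j=\exp(-2^j)$ for $j_0\le j<j_0+n$, with $j_0$ large and $n$ arbitrary. The $n$ intervals in the theorem are disjoint. With probability at least $1-C2^{-j_0}-o(1)$, each contains the distance from $s^*$ of a profile with $H\le H^*+1$.

Up to a factor two in distance, these profiles can be taken to be NE within an error $O(1/N)$. Write $D=D(\varepsilon)$ and minimize $H(s)-(2\varepsilon/D)\min\{d(s,s^*),D\}$. Comparison with a profile attaining $D$ shows that the minimizer has $H\le H^*+\varepsilon$ and $D/2\le d\le D$. No agent can gain more than $\varepsilon/(DN)$ by deviating from it.

**Theorem 2.** *For every $\alpha>0$ and every sufficiently small $t>0$, with high probability every profile $s$ with $H(s)\le H^*+t^3\ell(t)^{-C}N$ satisfies*

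$$t^2\ell(t)^{-C}\le\nu_s(t)\le Ct^2\ell(t).$$

**Theorem 3.** *Let $\alpha>0$ and $0<\eta<1$. With high probability every minimizer $x$ of $H_\eta$ on $[-1,1]^N$ has $H_\eta(x)\ge c\eta N$ and, with $Q=\|x\|^2/N$,*

$$c(1-\eta)^2\ell(1-\eta)^{-C}\le1-Q\le\frac1N\#\{i:|x_i|<1\}\le C(1-\eta)^2\ell(1-\eta).$$

Hence the regions with $Q=1$ and the region with $H_\eta=0$ in [4] are, for $0<\eta<1$, artifacts of the one-step calculation.

### 2.3 Typical disorder

Let $G$ be the $P\times2N$ matrix of strategies, and let $\rho(\delta)=C\sqrt{\delta\ell(\delta)}$ with a large fixed $C$. For a vector $y$, put $|y|_\delta=\|y\|+\|y\|_1/\sqrt{\delta N}$. Let $[y]_\delta$ be the Euclidean norm of its $\lceil\delta N\rceil$ largest entries in absolute value.

The other entries are at most $[y]_\delta/\sqrt{\delta N}$, so $|z\cdot y|\le|z|_\delta[y]_\delta$. If $y$ has bounded entries and $\|y\|_1\le C\delta N$, then $|y|_\delta\le C\sqrt{\delta N}$.

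**Lemma 1.** *The following hold with high probability.*

**(G1)** *$\|G\|\le C$. For $\Gamma=G^TG-I$ and for $\Gamma=J$, for all $\delta\ge1/N$ and all $y,z$,*
$$|y\cdot\Gamma z|\le\rho(\delta)|y|_\delta|z|_\delta,\qquad[\Gamma y]_\delta\le3\rho(\delta)|y|_\delta .$$

**(G2)** *For all profiles, $\|A(s)\|_1\ge cN$ and $\|A(s)-A(s')\|^2\ge c\,d(s,s')N$.*

**(G3)** *For all sets $W$ of at least $N^{3/4}$ agents, $\sum_{i,j\in W}|J_{ij}|\ge c|W|^2/\sqrt N$.*

**(G4)** *Let $N^{-1/2}\le\delta\le1$ with $\delta N$ an integer, and put $\lambda=\ell(\delta)$, $n=\lceil\lambda^6\rceil$. Let $y_1,\dots,y_n\in\{0,\pm2\}^N$ have supports of size at most $2\delta N$, with union of size at most $\lambda^5\delta N$. Suppose $|y_a\cdot y_b|\le\delta N/n$ for $a\ne b$. Then*
$$\Big|\sum_ay_a\cdot Jy_a\Big|\le CnN\delta^{3/2}\sqrt{\log\lambda}.$$

The proof is in the Appendix. We work on this event without further comment. When up to three agents are removed, we also use the corresponding event for the others, which is independent of the removed strategies.

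We need two further inequalities. Talagrand's inequality [13, Theorem 5.2.16] says that a convex $b$-Lipschitz function $f$ of independent signs satisfies

$$\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-ct^2/b^2}.\tag{2}$$

Next, for independent Bernoulli variables $\zeta_j$ of mean $\theta\in[1/n,1/2]$,

$$\mathbb E\Big|\sum_{j\le n}a_j(\zeta_j-\theta)\Big|\ge c\sqrt{\theta/n}\,\|a\|_1.\tag{3}$$

To prove (3), replace $\zeta_j-\theta$ by $\zeta_j-\zeta_j'$, with $\zeta'$ an independent copy, at the cost of a factor two. The expectation is then convex in $a$ and invariant under permutations and sign changes. At fixed $\|a\|_1$ it is therefore least for constant $a$, where (3) follows from second and fourth moments.

## 3 Cavity approach

### 3.1 Stability bound

The upper bound in Theorem 2 is a rigorous form of the stability argument of [10,11].

**Proposition 1.** *If $t$ is bounded away from zero, $N$ is large and $H(s)\le H^*+t^3N$, then $\nu_s(t)\le Ct^2\ell(t)$.*

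*Proof.* Let $W$ be the set of agents with margin at most $t$, and write $|W|=uN$. We may assume $u\ge t^2$. Put $\tilde J_{ij}=s_is_jJ_{ij}$ on $W$. For $y\in[0,1]^W$, extended by zero, apply (1) to $x_i=s_i(1-2y_i)$. This gives

$$4t\|y\|_1+4y\cdot\tilde Jy\ge-t^3N.$$

Let $\zeta\in\{0,1\}^W$ have independent entries of mean $\theta=c_0/\ell(u)$. Put $z_i=\mathbf 1\{(\tilde J\zeta)_i<0\}$ and $y=\zeta/2+\theta z$. Then $\mathbb E\|y\|_1\le2\theta uN$.

The cross term in $y\cdot\tilde Jy$ is $-\theta\sum_i(\tilde J\zeta)_i^-$. By (G1), the other two terms, and the effect of centering $\zeta$, contribute $O(\theta^2\rho(u)uN)$ in expectation. By (3) and (G3),

$$\mathbb E\,y\cdot\tilde Jy\le\theta uN\big(-c\sqrt{\theta u}+C\theta\rho(u)\big)\le-c(\theta u)^{3/2}N$$

if $c_0$ is small. Thus $w=\sqrt{\theta u}$ satisfies $cw^3\le8tw^2+t^3$. Hence $w\le Ct$, which is the claim. ∎

### 3.2 Wells

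A profile with few small margins lies close to a smooth object that survives the removal of an agent. We now construct this object.

Fix $K\ge20$, to be chosen later, and then $\gamma>0$ small in terms of $K$. Constants will not depend on $K$ or $\gamma$. Put

$$L=\ell(\gamma),\qquad v=\gamma^2L^{-K},\qquad\kappa=\rho(v)/\gamma,\qquad\delta_0=c\gamma^2/L,$$

with $c$ small. Note that $\kappa\to0$ as $\gamma\to0$. Let

$$p(t)=(1+2|t|)e^{-|t|},\qquad\phi(t)=|t|-p(t),\qquad\psi=\phi'.$$

The function $\psi$ is continuous. We have $|\psi-\operatorname{sgn}|\le p\le2$, $|\psi'|\le3p$, $|p'|\le p$, and $p\ge1$ on $[-1,1]$. With $h=h(x)$, and scalar functions acting coordinatewise, define

$$T(x)=\psi(h/\gamma),\qquad U(x)=\frac1N\sum_ip(h_i/\gamma),\qquad F(x)=H(x)+2\sum_i\big(x_ih_i-\gamma\phi(h_i/\gamma)\big).$$

A *well* is a fixed point of $T$ with $U(x)\le v$. Its profile is $s^x=\operatorname{sgn}h(x)$. It satisfies $\|s^x-x\|_1\le vN$, and at most $vN$ agents have $|h_i|\le\gamma$.

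By (1), for any profile $s$,

$$F(x)=H(s)-2\sum_i(|h_i|-s_ih_i)+2\gamma NU(x)-(s-x)\cdot J(s-x).\tag{4}$$

For a well, (G1) therefore gives

$$F(x)=H(s^x)+2\gamma NU(x)+O(\kappa\gamma vN).\tag{5}$$

Thus $F$ penalizes small fields.

Consider two field vectors $h$ and $h'=h+k$, and put $w_i=p(h_i/\gamma)+p(h_i'/\gamma)+\mathbf 1\{h_ih_i'<0\}$. Between $h_i/\gamma$ and $h_i'/\gamma$, both $|p'|$ and $|\psi'|$ are at most $Cw_i$. Suppose that $\sum w_i\le C\delta N$. Treating the $\lceil\delta N\rceil$ largest entries of $k$ separately, we obtain

$$\begin{aligned}
&|\psi(h'/\gamma)-\psi(h/\gamma)|_\delta\le C[k]_\delta/\gamma,\\
&\|p(h'/\gamma)-p(h/\gamma)\|_1\le C\sqrt{\delta N}\,[k]_\delta/\gamma,\\
&\big\|\gamma\phi(h'/\gamma)-\gamma\phi(h/\gamma)-\psi(h/\gamma)k\big\|_1\le C[k]_\delta^2/\gamma.
\end{aligned}\tag{6}$$

The hypothesis holds with $\delta=v$ whenever $\sum p(h_i/\gamma)\le CvN$ and $[k]_v\le\gamma\sqrt{vN}$, because then all but $\lceil vN\rceil$ entries of $k$ are at most $\gamma$.

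A superscript $-$ refers to the game without agent $N$, in which we still normalize by $N$.

**Lemma 2.**

*(a) Distinct wells have $d(s^x,s^{x'})\ge\delta_0$. In particular there are at most $2^N$ wells.*

*(b) If $U(x)\le2v$ and $|T(x)-x|_v\le\frac12\sqrt{vN}$, then $T$ has a fixed point $x'$ with $|x'-x|_v\le2|T(x)-x|_v$ and $|U(x')-U(x)|\le C\kappa v$.*

*(c) Every well with $U\le3v/4$, in the full game or in the game without agent $N$, has a unique partner well in the other game at bounded $|\cdot|_v$-distance on the common coordinates. For partners $x$ (full game) and $y$ (reduced game), put $u_\pm=g_{N,\pm}\cdot A^-(y)$. Then*

$$h_N(x)=\tfrac12(u_--u_+)+O(\kappa\gamma),\qquad F(x)-F^-(y)=1+2\min(u_+,u_-)+O(\gamma).\tag{7}$$

*Proof.* (a) Otherwise (6) and (G1) give $|x-x'|_{\delta_0}\le C\gamma^{-1}\rho(\delta_0)|x-x'|_{\delta_0}$. The factor on the right is below one by the choice of $\delta_0$.

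(b) On the ball $|x'-x|_v\le\sqrt{vN}$ we have $[h(x')-h(x)]_v\le3\kappa\gamma\sqrt{vN}$. By (6), $T$ is $C\kappa$-Lipschitz on this ball and $U$ varies by at most $C\kappa v$. Apply the contraction principle.

(c) Agent $N$, playing $g=\omega_N+x_N\xi_N$ with bounded $x_N$, changes the other fields by $-f$, where $f_j=\xi_j\cdot g$. By (G1), $[f]_v\le C\rho(v)$. Deleting the last coordinate of a well, or appending a zero, therefore gives a point with $|T(\cdot)-\cdot|_v\le C$ and changes $U$ by $o(1)$. Existence follows from (b) and uniqueness from (a).

Write the first $N-1$ coordinates of $x$ as $y+e$, and their fields as $h^-(y)+k$. Then $|e|_v\le C$ and $k=-Je-f$, so $[k]_v\le C\rho(v)$. We have

$$H(x)=H^-(y+e)+1+2g\cdot A^-(y+e),\qquad h_N(x)=-\xi_N\cdot A^-(y+e).$$

Expand $F(x)$ using (1), (6) and $y=\psi(h^-(y)/\gamma)$. The linear terms cancel, leaving

$$F(x)-F^-(y)=e\cdot Je+2e\cdot k+O([k]_v^2/\gamma)+1+2\omega_N\cdot A^-(y+e)-2\gamma\phi(h_N/\gamma).$$

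The first three terms are $O(\kappa\gamma)$. So is $g_{N,\pm}\cdot(A^-(y+e)-A^-(y))$, by (G1). Since $\gamma\phi(h_N/\gamma)=|h_N|+O(\gamma)$, we get (7). ∎

### 3.3 The number of nearly indifferent agents

**Proposition 2.** *For a suitable $K$ and every small $\gamma$, with high probability no well has $F\le H^*+\gamma vN/8$.*

We first deduce the lower bound in Theorem 2. Put $t=10\gamma L$, and let $c_1$ be a small constant. Suppose that $H(s)\le H^*+c_1\gamma vN$ and $\nu_s(t)\le c_1v$.

Agents with margin above $t$ have $p(h_i/\gamma)\le\gamma^3$. Hence $U(s)\le3c_1v$ and $|T(s)-s|_v\le C\sqrt{c_1vN}$. Lemma 2(b) provides a well $x$ near $s$, and (4) gives $F(x)\le H^*+(7c_1+C\kappa)\gamma vN$. This contradicts Proposition 2. Together with Proposition 1, this proves Theorem 2.

To prove Proposition 2 we put a Gibbs measure on wells, an idea from the one-step cavity method [14]. We split it into concentrated pieces by stochastic localization [15]. We will also need an estimate for a single agent.

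**Lemma 3.** *Let $h,h'$ be independent with density proportional to*

$$\exp\big(\beta h-h^2/2r^2+2m|h|+\theta(h)\big),\qquad m\ge0,\quad|\theta|\le C_0m\gamma.\tag{8}$$

*For $b\ge\max(r,\gamma)$, with $C$ depending only on $C_0$,*

$$\mathbb P(hh'<0,\ |h|\vee|h'|\le b)\le\tfrac14\mathbb P(hh'<0)+e^{Cb^2/r^2}\frac b\gamma\,\mathbb P(|h|\le\gamma/2).$$

*Proof.* We may assume $\beta\ge0$. Shifting $h\in[0,b]$ by $(C_0+1)b$ multiplies the density by at least $\exp(2mb-Cb^2/r^2)$. So if $mb\ge C_1b^2/r^2$ with $C_1$ large, then $\mathbb P(0<h\le b)\le\frac14\mathbb P(h>0)$, and the first term suffices.

Otherwise the density anywhere on $[-b,0]$ is at most $e^{Cb^2/r^2}$ times the density anywhere on $[0,\gamma/2]$. The left side is at most $2\mathbb P(-b\le h<0)$, so the second term suffices. ∎

*Proof of Proposition 2.* Suppose that the conclusion fails with probability bounded below along a subsequence. We pass to further subsequences freely. Bounds called tight may depend on $\gamma$.

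**Step 1: a measure on wells.** Let $F_*$ be the least value of $F$ on a well, or $+\infty$ if there is none. We may assume that $(F_*/N,H^*/N)$ converges in law in the extended plane. By Fubini's theorem there is a number $E$ such that

$$\mathcal B=\{F_*<EN<H^*+\gamma vN/4\}$$

has positive limiting probability, and its boundary has limiting probability zero.

By (5), any well with $F\le H^*+\gamma vN$ has a partner. The values of $F$ at partners differ by $O(\sqrt N)$, and so do the values of $H^*$ in the two games. Hence $\mathbb P(\mathcal B\,\triangle\,\mathcal B^-)\to0$. We work on $\mathcal B\cap\mathcal B^-$.

Define probability measures on the wells of the two games by

$$\pi(x)\propto e^{-N\Psi(F(x)/N)},\qquad\pi^-(y)\propto e^{-N\Psi(F^-(y)/N)},\qquad\Psi(t)=\frac{4(t-E)_+^2}{(\gamma v)^2}.$$

Put $m(x)=\Psi'(F(x)/N)$. It is nonnegative and bounded in terms of $\gamma$.

Both normalizing sums are at least one. The wells with $F\ge EN+\gamma vN/2$ have total weight at most $(2/e)^N$. So, apart from sets of mass $o(1)$, all wells have $F\le H^*+\gamma vN$ and are matched with partners. Identifying partners, the mean value theorem gives

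$$\frac{\pi(x)}{\pi^-(y)}=\frac1Z\,e^{-(m+o(1))w},\qquad w=F(x)-F^-(y).\tag{9}$$

The measure $\pi^-$ is independent of agent $N$. Thus $u_\pm$ are uniformly subgaussian when averaged over $\pi^-$ and that agent's strategies. By (7), $Z$ and $1/Z$ are tight, the density (9) has tight second moment under $\pi^-$, and its reciprocal is tight under $\pi^-$. Consequently $\pi$ and $\pi^-$ are *contiguous*: a set has mass $o(1)$ in probability for one exactly when it does for the other.

**Step 2: $m$ does not vanish.** Suppose that $m\to0$ in probability under $\pi$. By contiguity and (9), $\pi$ and $\pi^-$ are then at total variation distance $o(1)$.

For a fixed cavity well, $u_+$ and $u_-$ are independent, identically distributed and of bounded variance. Dividing a bounded interval into pieces of length $\gamma$ shows that $\mathbb P(|u_+-u_-|\le\gamma)\ge c\gamma$. Exchangeability of the agents and (7) give

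$$v\,\mathbb P(\mathcal B)\ge\mathbb E\big[\mathbf 1_{\mathcal B}\,\pi(|h_N|\le\gamma)\big]\ge c\gamma\,\mathbb P(\mathcal B)-o(1).$$

This is false for small $\gamma$. We may therefore assume that $\mathbb E[\mathbf 1_{\mathcal B}\pi(m>m_0)]\ge m_0$ for some $m_0>0$.

**Step 3: localization.** Consider the vector of bounded norm

$$z(x)=\Big(\frac x{\sqrt N},\ \frac{A(x)}{\sqrt N},\ \frac{\|x\|^2}N,\ \frac{\|A(x)\|^2}N,\ \frac{F(x)}N\Big).$$

Draw $X$ from $\pi$ and $\tau$ uniformly from $[\sqrt N,2\sqrt N]$. Observe $\tau$ and $Y=\sqrt\tau z(X)+Y_0$, where $Y_0$ is standard Gaussian. Let $\pi_Y$ be the conditional law of $X$, and let bars denote its means.

The covariance matrix $\Sigma$ of $z$ under $\pi_Y$ satisfies $\frac d{d\tau}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|_F^2$ [15]. Hence $\mathbb E\|\Sigma\|_F^2\le C/\sqrt N$ for our random $\tau$. For independent samples $x,x'$ from $\pi_Y$, the following hold in probability.

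(i) The quantities $m$, $\|x-\bar x\|^2/N$ and $\|A-\bar A\|^2/N$ differ from their means by $o(1)$. The products $(x-\bar x)\cdot(x'-\bar x)$ and $(A-\bar A)\cdot(A'-\bar A)$ are $o(N)$. The first remains so when restricted to any set of coordinates chosen independently of the two samples.

(ii) $\|A-\bar A\|_\infty=o(\sqrt N)$. This holds because $Y$ determines $A(X)/\sqrt N$ to within $C\sqrt{\log N/\tau}$ in each coordinate.

Define $\delta$ and $r$ as the following means under $\pi_Y\otimes\pi_Y$:

$$\delta=\overline{\|x-x'\|^2}/4N,\qquad r^2=\overline{\|A-A'\|^2}/4P.$$

Wells with $m>m_0$ have exponentially small $\pi$-mass. The mutual information between $X$ and $Y$ is $O(\tau)=o(N)$, so $\pi_Y(X)/\pi(X)=e^{o(N)}$ in probability. By Step 2, therefore, $\pi_Y(X)=o(1)$ with probability bounded below. By (i) and Lemma 2(a), we have $\delta\ge\delta_0/2$ with probability bounded below. We restrict to this event.

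Put $\lambda=\ell(\delta)$. Then $\lambda\le3L$ and $v\le\delta\lambda^{-18}$. Since every well has $\|s^x-x\|^2\le2vN$, (G1) and (G2) give

$$0.9\delta\le d(s^x,s^{x'})\le1.1\delta,\qquad c\delta\le r^2\le C\delta,\tag{10}$$

where the first statement holds with $\pi_Y\otimes\pi_Y$-probability $1-o(1)$.

**Step 4: the field on one agent.** The vectors $z$ of two partners differ by $O(N^{-1/2})$, after padding with a zero. As $\tau/N\to0$, we may generate $Y$ from the cavity vector at a total variation cost $o(1)$. Then $\pi_Y$ is the tilt (9) of the cavity posterior $\pi_Y^-$.

Suppose for the moment that $Y$ is generated from $\pi^-$. Then $(Y,\pi_Y^-)$ is independent of agent $N$ and satisfies (i) and (ii). For two samples from $\pi_Y^-$, Lindeberg's theorem shows that the four variables

$$g_{N,\pm}\cdot(A-\bar A),\qquad g_{N,\pm}\cdot(A'-\bar A)$$

are asymptotically independent Gaussians of variance $2r^2$, with $r$ computed under $\pi_Y^-$. A second moment calculation, as in [16], now shows that under $\pi_Y^-$ the pair $(u_+,u_-)$ is asymptotically Gaussian with covariance $2r^2I$. This holds in probability over the strategies of agent $N$. The mean of the pair and its exponential moments are tight.

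By contiguity, these statements remain true for the actual law of $Y$. The two posteriors are contiguous by the argument of Step 1. So the concentrated quantities $m$ and $r$ agree for them up to $o(1)$.

Put $\tilde h=(u_--u_+)/2$. By (7), $w=1+(u_++u_-)-2|\tilde h|+O(\gamma)$. For the Gaussian pair, $u_++u_-$ is independent of $\tilde h$. Hence the law of $\tilde h$ under $\pi_Y$ is at Kolmogorov distance $o(1)$ from a law of the form (8), with $C_0$ independent of $K$ and $\gamma$.

Apply Lemma 3 with $2b$ in place of $b$, and use $|h_N-\tilde h|\le\gamma/2$. Averaging over agents by exchangeability, we obtain, for $b\ge\max(r,\gamma)$,

$$\frac1N\sum_i\pi_Y^{\otimes2}\big(s_i^x\ne s_i^{x'},\ |h_i|\vee|h_i'|\le b\big)\le0.3\delta+e^{Cb^2/r^2}\frac b\gamma\,v+o(1).\tag{11}$$

Replacing $\tilde h$ by $h_N$ can change a sign only when $|h_N|\le\gamma$. These errors total $O(v)$ and are included in the last term.

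**Step 5: agents that differ have small fields.** Write $s=s^x$ and $s'=s^{x'}$. By (1),

$$\sum_{i:\,s_i\ne s_i'}(|h_i|+|h_i'|)=-\tfrac12(s-s')\cdot J(x-x').\tag{12}$$

We claim that the mean of (12) under $\pi_Y^{\otimes2}$ is at most $CN\delta^{3/2}\sqrt{\log\lambda}$. If $\delta$ exceeds a fixed small constant, this follows from (G1).

Otherwise round $\delta$ to a multiple of $1/N$, and take independent samples $x^0$ and $x^a,x'^a$ for $1\le a\le n=\lceil\lambda^6\rceil$. What follows holds with probability $1-o(1)$. Let

$$W=\{i:|h_i(x^0)|\le\lambda\rho(\delta)\}.$$

By (G1), the fields at $x^0$ and at its profile differ by $O(\rho(v))$ on all but $\lceil vN\rceil$ agents. By (5), that profile has energy at most $H^*+2\gamma vN$. Proposition 1 with $t=2\lambda\rho(\delta)$ gives $|W|\le C\lambda^4\delta N$.

Apply (12) and (G1) to $x^0$ and any other sample. The sum is at most $C\rho(\delta)\delta N$, so their profiles differ on at most $C\delta N/\lambda$ agents outside $W$.

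Let $y_a$ be the restriction of $s^a-s'^a$ to $W$. Both $s^a-s'^a$ and $x^a-x'^a$ are within $C\sqrt{\delta N/\lambda}$ of $y_a$ in the norm $|\cdot|_\delta$. Hence

$$(s^a-s'^a)\cdot J(x^a-x'^a)=y_a\cdot Jy_a+O(\delta^{3/2}N).$$

By (i), $|y_a\cdot y_b|\le C\sqrt{v\delta}\,N+o(N)\le\delta N/n$ for $a\neq b$. Now (G4) proves the claim.

**Step 6: contradiction.** Take $b=C\sqrt{\delta\log\lambda}\ge r$ with $C$ large. By Step 5, Markov's inequality and (10), the left side of (11) is at least $0.8\delta-o(1)$. In particular $b\ge\gamma$, since only $vN$ agents in a well have $|h_i|\le\gamma$.

Moreover $e^{Cb^2/r^2}\le\lambda^C$. So (11) gives

$$v\ge c\,\gamma\sqrt\delta\,\lambda^{-C}\ge\gamma^2L^{-C'},$$

with $C'$ independent of $K$. Choosing $K>C'$ contradicts the definition of $v$. ∎

### 3.4 Replica symmetry breaking

We now prove the lower bound in Theorem 1. The first step bounds the energy that the other agents can recover, by a small rearrangement, when one more agent enters. For small $\delta>0$ put $\lambda=\ell(\delta)$ and

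$$f(z)=\max_{d(s,s^*)\le\delta}\big\{H^*-H(s)-2z\cdot(A(s)-A(s^*))\big\}.$$

This function is convex and $C\sqrt{\delta N}$-Lipschitz. If $z$ is a fixed vector plus a bounded combination of independent strategies, (2) applies with $b=C\sqrt\delta$.

**Lemma 4.** *Let $g$ be a fresh strategy and $t=\sqrt\delta\lambda^C$, with $C$ large. Then $\mathbb E_gf(\frac32g)\le t$ with probability at least $1-\delta^4-o(1)$.*

*Proof.* By Theorem 2 we may choose $t_0=\sqrt\delta\lambda^{C}\ge\sqrt\delta\lambda$ such that $\nu_{s^*}(t_0)\ge100\delta$ with high probability. Call the agents counted here *soft*.

Let $a_i$ and $b_i$ be the used and unused strategies of agent $i$ at $s^*$. For a triple $I$ of agents, let $a_I$ and $b_I$ be their sums over $I$. Define $f_I$ like $f$, allowing only profiles that agree with $s^*$ on $I$.

Switching the agents of $I$ in such a profile cannot bring the energy below $H^*$. Therefore $f_I(b_I-a_I)$ is at most the cost of switching $I$ in $s^*$. For a soft triple this gives

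$$f_I(b_I-a_I)\le12t_0+o(1).\tag{13}$$

Let $z$ be a sum of three fresh strategies. Call $I$ *regular* if $|f_I(b_I-a_I)-\mathbb E_zf_I(z-a_I)|\le t_0$. For each of the eight possible values of $s_I^*$, the objects $f_I$ and $a_I$ coincide with those of the game in which $I$ is frozen at that value. That game does not involve the unused strategies.

By (2), $I$ is thus irregular with probability at most $Ce^{-c\lambda^2}+o(1)\le\delta^7$. With probability at least $1-\delta^4-o(1)$, at most a fraction $\delta^3$ of all triples are irregular.

For each $z$, let $s$ attain $f(z)$. Call agent $i$ *bad* if $s_i\ne s_i^*$ or $|a_i\cdot(A(s)-A(s^*))|>t_0$. By (G1), at most $2\delta N+1$ agents are bad. A random soft triple avoids them with probability at least $0.9$. So some regular soft triple avoids them with $z$-probability at least $0.8$.

For those $z$ we have $f(z)\le f_I(z-a_I)+6t_0$. Using (2) for both functions, then regularity and (13),

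$$\mathbb E_zf(z)\le\mathbb E_zf_I(z-a_I)+8t_0\le22t_0.$$

Finally, let $g$ be the strategy with the same signs as $z$. Then $\mathbb E[z\mid g]=\frac32g$, and Jensen's inequality completes the proof. ∎

Now fix the strategies of the first $N-1$ agents. For a strategy $g$, let $H_g(\sigma)=\|A^-(\sigma)+g\|^2$. Let $\Phi(g)$ be its minimum and $\sigma_g$ its minimizing profile.

Agent $N$ has two independent strategies $g,g'$ and plays the one with smaller $\Phi$. Put

$$M_N=|\Phi(g)-\Phi(g')|,\qquad d_N=d(\sigma_g,\sigma_{g'}).$$

Thus $M_N$ is the least excess energy of a profile in which agent $N$ switches. Define $M_i$ likewise for the other agents.

**Lemma 5.** *With $t$ as in Lemma 4, $\mathbb P(d_N\le\delta,\ M_N\le t)\le Ct^2\lambda+o(1)$.*

*Proof.* Let $f_g$ be the function $f$ of the game in which agent $N$ is frozen at $g$. Call $g$ *quiet* if $\mathbb E_{g'}f_g(\frac32g')\le t$. For the strategy actually played, $f_g\le f$. By Lemma 4, the probability that neither strategy is quiet is at most $\delta^4+o(1)$.

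The two strategies are independent given the other agents. By Jensen's inequality, each fails to be quiet with probability at most $\delta^2+o(1)$. By (2), outside an event of probability $C\delta^2+o(1)$, both $f_g(\frac32g')$ and $f_{g'}(\frac32g)$ are at most $2t$.

Set

$$R=H_g(\sigma_{g'})-\Phi(g)+H_{g'}(\sigma_g)-\Phi(g')=2(g-g')\cdot\big(A^-(\sigma_{g'})-A^-(\sigma_g)\big).$$

If $d_N\le\delta$, we may test $f_g$ at $\sigma_{g'}$ and $f_{g'}$ at $\sigma_g$. This gives

$$f_g(\tfrac32g')+f_{g'}(\tfrac32g)\ge-R+\tfrac32R,$$

so $R\le8t$. If also $M_N\le t$, then $4\Delta_N(s^*)\le M_N+R\le9t$. By exchangeability and Proposition 1, this has probability at most $Ct^2\lambda+o(1)$. ∎

The next inequality uses only that $g$ and $g'$ are independent and identically distributed. It is in the spirit of the "123 theorem" of Alon and Yuster [17].

**Lemma 6.** *For $0<t\le\varepsilon$,*

$$\mathbb P(d_N\le\delta/2,\ M_N\le\varepsilon)\le C\frac\varepsilon t\,\mathbb P(d_N\le\delta,\ M_N\le t).$$

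*Proof.* Condition on the other agents. Call $g,g'$ *near* if they satisfy the event on the left, and *close* if they satisfy the event on the right. Let $n(g)$ and $n'(g)$ be the probabilities that a fresh strategy is near or close to $g$, respectively.

Split the strategies near $g$ by the value of $\Phi$ into $k=\lceil2\varepsilon/t\rceil$ classes. Any two members of a class are close. Therefore the strategies $g'$ near $g$ with $n'(g')<n(g)/4k$ have total probability at most $n(g)/4$.

Near pairs have total probability $\mathbb En$. By symmetry, at least half of it comes from pairs with $n(g)\ge n(g')$. Hence near pairs with $n'(g')\ge n(g')/4k$ have probability at least $\mathbb En/4$. They also have probability at most $4k\,\mathbb En'$. Thus $\mathbb En\le16k\,\mathbb En'$. ∎

Suppose now that $D(\varepsilon)\le\delta/2$. Every agent with $4\Delta_i(s^*)\le\varepsilon$ then has $M_i\le\varepsilon$. Its best profile after switching lies within distance $\delta/2$ of $s^*$. Theorem 2, exchangeability and Lemmas 5 and 6 give, provided $t\le\varepsilon$,

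$$\varepsilon^2\ell(\varepsilon)^{-C}\,\mathbb P\big(D(\varepsilon)\le\delta/2\big)\le C\varepsilon t\lambda+o(1).$$

Take $\delta=2\varepsilon^2\ell(\varepsilon)^{-C'}$ with $C'$ large. Then $t=\sqrt\delta\lambda^C\le\varepsilon$, and the probability is at most $1/\ell(\varepsilon)+o(1)$. This is the lower bound in Theorem 1.

### 3.5 The size of the excitations

For the upper bound we begin with a rough estimate.

**Lemma 7.** *For small $\varepsilon$, $\mathbb ED(\varepsilon)\le C\varepsilon+o(1)$.*

*Proof.* Since $ND(\varepsilon)\le\#\{i:M_i\le\varepsilon\}$, it suffices to bound $\mathbb P(M_N\le\varepsilon)$.

Flip each entry of $g=g_{N,+}$ independently with probability $\theta$. This gives a strategy $\hat g$ and a hamiltonian $\hat H$ with the same law as $H$. Put $B=A(s^*)-g_{N,s_N^*}$. By exchangeability, $\mathbb E\,g_{N,s_N^*}\cdot B=\mathbb EH^*/N-1\ge-1$. Hence

$$\mathbb E[\hat H(s^*)-\min\hat H]=\mathbb E[\hat H(s^*)-H^*]=-4\theta\,\mathbb E[\mathbf 1_{\{s_N^*=+\}}\,g\cdot B]\le2\theta.$$

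The variable on the left is nonnegative. If $s_N^*=+$ and $M_N\le\varepsilon$, it is at least $X^+-\varepsilon$, where $X=2(\hat g-g)\cdot B$. By (3) and (G2), the conditional mean of $X^+$ is at least $c\sqrt\theta-4\theta|g\cdot B|$.

By (G1) and exchangeability, $|g_{N,s_N^*}\cdot B|$ has bounded mean. So $(c\sqrt\theta-\varepsilon)\mathbb P(M_N\le\varepsilon)\le C\theta+o(1)$. Take $\theta=(2\varepsilon/c)^2$. ∎

In the rest of this subsection, $\ell=\ell(\varepsilon)$ and $r=\varepsilon\ell^4$.

**Lemma 8.** *There are constants $\delta_1,C_0>0$ such that, for small $\varepsilon$ and fixed $t\ge r$,*

$$\mathbb P\big(M_N\le\varepsilon,\ \Delta_N(s^*)\le t,\ D(C_0r)\le\delta_1\big)\le C\frac\varepsilon r\,t^2\ell+o(1).$$

*Proof.* At the cost of a factor two, assume $s_N^*=+$. Condition on the other agents and on $a=g_{N,+}$. For a strategy $b$, let $\varphi_0(b)=H_b(\sigma_a)-\Phi(a)$. Let $\varphi_1(b)$ and $\varphi_2(b)$ be the minima of $H_b(\sigma)-\Phi(a)$ over $d(\sigma,\sigma_a)\le\delta_1$ and over $d(\sigma,\sigma_a)>\delta_1$, respectively.

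The event in the lemma implies that $g_{N,-}$ belongs to

$$\mathcal A=\{\varphi_0\le4t,\ 0\le\varphi_1\le\varepsilon,\ \varphi_2\ge C_0r\}.$$

On the other hand, if $g_{N,-}$ belongs to

$$\mathcal A'=\{\varphi_0\le4t+C_0r,\ \varphi_1>0,\ \varphi_2>0\},$$

then $s_N^*=+$ and $\Delta_N(s^*)\le Ct$. By Proposition 1, this has unconditional probability at most $Ct^2\ell+o(1)$.

Let $B=A^-(\sigma_a)$ and $q=\operatorname{sgn}B$. Start from a uniform strategy $b(0)$, and let each entry whose sign disagrees with $q$ flip at rate $P^{-1/2}$. Fix $\tau<\tau'\le r$, and let $V$ be the set of entries on which $b(\tau')$ agrees with $q$.

Given $b(\tau')$, each entry of $V$ flipped during $(\tau,\tau']$ independently, with probability $(\tau'-\tau+o(1))/\sqrt P$. So for any $B'$ determined by $b(\tau')$ with $\|B'\|\le C\sqrt N$, Chebyshev's inequality gives

$$\big(b(\tau')-b(\tau)\big)\cdot B'=\frac{2(\tau'-\tau)}P\sum_{\mu\in V}q_\mu B'_\mu+o(1)\tag{14}$$

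in probability.

For $j=1,2$, take $B'=A^-(\sigma')$, where $\sigma'$ attains $\varphi_j$ at the later time. The increment of $\varphi_j$ is at least twice (14). For $j=1$, (G1) and (G2) show that with high probability the sum in (14) is at least

$$\tfrac13\|B\|_1-\sqrt P\,\|B'-B\|\ge cN,$$

if $\delta_1$ is small. Up to errors $o(1)$, therefore, $\varphi_1$ rises at rate at least $c$ and $\varphi_2$ falls at rate at most $C$. Taking $B'=B$ shows that $\varphi_0$ rises at rate at most $C$.

Observe the process at times $\tau_j=2j\varepsilon/c$ for $0\le j\le k=\lfloor cr/2\varepsilon\rfloor$, and take $C_0$ large. With high probability it visits $\mathcal A$ at most once before $\tau_k$, and any such visit forces $b(\tau_k)\in\mathcal A'$. Hence

$$\sum_{j<k}\mathbb P\big(b(\tau_j)\in\mathcal A\big)\le\mathbb P\big(b(\tau_k)\in\mathcal A'\big)+o(1).$$

The density of $b(\tau)$ with respect to the uniform law is $\exp(\tau\,q\cdot b-\tau^2/2+o(1))$ for bounded $q\cdot b$. It lies in $[1/2,2]$ outside $\{|q\cdot b|>1/2r\}$. By the central limit theorem, this set has probability at most $r^5+o(1)$ under either law.

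For a uniform strategy we conclude that $\mathbb P(\mathcal A)\le(C/k)\mathbb P(\mathcal A')+Cr^5+o(1)$. Averaging over the conditioning proves the lemma. ∎

Suppose that $\delta<D(\varepsilon)\le2\delta$, with $\delta\ge r^2$. Let $S$ be the set of agents switched in a profile attaining $D(\varepsilon)$. All of them have $M_i\le\varepsilon$. By (1) and (G1),

$$4\sum_{i\in S}\Delta_i(s^*)\le\varepsilon+C\rho(\delta)\delta N.$$

So at least $\delta N/2$ of them have margin at most $C\rho(\delta)$. Lemma 8 and Markov's inequality give

$$\mathbb P\big(\delta<D(\varepsilon)\le2\delta,\ D(C_0r)\le\delta_1\big)\le C\frac\varepsilon r\,\ell^2+o(1)=C\ell^{-2}+o(1).$$

There are at most $C\ell$ dyadic scales $\delta\in[r^2,1]$. By Lemma 7, $\mathbb P(D(C_0r)>\delta_1)\le Cr+o(1)$. Therefore $D(\varepsilon)\le r^2=\varepsilon^2\ell^8$ with probability at least $1-C/\ell-o(1)$. This completes the proof of Theorem 1.

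### 3.6 Phase diagram

We prove Theorem 3. On the cube, $H_\eta\ge\eta H\ge\eta H^*\ge c\eta N$ by (G2). Put $\gamma=1-\eta$. Then

$$H_\eta(x)=H(x)-\gamma\sum_i\|\xi_i\|^2(1-x_i^2),$$

and $\|\xi_i\|^2=\frac12+o(1)$ uniformly in $i$, by (G1).

For the lower bound on $1-Q$, take $t=c\gamma/\ell(\gamma)$ with $c$ small. Let $W$ be the set of agents whose margin at $s^*$ is at most $t$, with $|W|=uN$. Theorem 2 gives $u\ge t^2\ell(t)^{-C}$ and $\rho(u)\le Ct\ell(t)$.

Setting $x_i=0$ on $W$ raises $H$ by at most $(2t+4\rho(u))uN\le\gamma uN/8$. Hence $\min H_\eta\le H^*-\gamma uN/4$. Every $x$ in the cube has $H_\eta(x)\ge H^*-\gamma(1-Q)N$, so a minimizer has $1-Q\ge u/4$.

For the upper bound, now let $W=\{i:|x_i|<1\}$ at a minimizer, with $|W|=uN$. Clearly $1-Q\le u$, and we may assume $u\ge\gamma^2$.

The second order condition and (G1) place the eigenvalues of the submatrix $J_W$ in $[-\gamma,4\rho(u)]$. Their sum is zero, so $\operatorname{tr}J_W^2\le4\gamma\rho(u)uN$. By (G3) and Cauchy–Schwarz, $\operatorname{tr}J_W^2\ge cu^2N$. Therefore $u\le C\gamma^2\ell(\gamma)$. ∎

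## 4 Conclusion

At $\eta=1$ and for every $\alpha>0$, no finite number of RSB steps describes the low-lying states of the two-strategy minority game, as De Martino and Marsili anticipated. The same exponent governs the Hamming distance reached at excess loss $\varepsilon$, the fraction of agents with margin below $t$, and the fraction playing mixed strategies as $\eta\to1$. In each case it equals two. In particular, the ground state is made of pure strategies only in the limit of full accounting for market impact.

Our bounds leave logarithmic factors undetermined. They place overlaps at all small scales, up to these factors, but do not show that the overlaps fill an interval. The excited profiles are shown to be NE only up to an error $O(1/N)$ in payoff. The number of RSB steps at fixed $\eta<1$ remains open.

## A Estimates on the disorder

We prove Lemma 1.

**(G1).** For a fixed set of $k$ columns of $G$, the Gram matrix differs from the identity by at most $C\max(w,w^2)$ in norm, where $w=(\sqrt k+u)/\sqrt P$, with probability at least $1-2e^{-u^2}$ [13, Theorem 4.6.1]. Take $u^2=Ck\ell(k/N)$, and sum over all sets and all $k$. Every such Gram matrix is then within $C\sqrt{(k/N)\ell(k/N)}$ of the identity.

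Order the entries of $y$ by size and cut them into blocks of length $\lceil\delta N\rceil$. The Euclidean norms of the blocks sum to at most $|y|_\delta$. Doing the same for $z$ gives the bilinear bound for $G^TG-I$.

The $\xi_i$ are half differences of columns of $G$, so their Gram matrix minus $I/2$ obeys the same bound. Its diagonal entries are $O(\rho(1/N))$, so the bound holds for $J$. The estimate for $[\Gamma y]_\delta$ follows by testing against sparse unit vectors.

**(G2).** For fixed $s$, the coordinates of $A(s)$ are independent. Each has absolute value below $\theta$ with probability at most $C\theta+o(1)$, by the central limit theorem. The probability that half of them do is at most $2^P(C\theta)^{P/2}\le8^{-N}$ for small $\theta$. A union bound proves the first assertion.

The same argument applies to $A(s)-A(s')$ when $d(s,s')$ exceeds a fixed constant. For smaller distances, the assertion follows from (G1).

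**(G3).** Split $W$ into halves $W_1$ and $W_2$, and condition on the strategies of $W_2$. We may assume that their matrix has bounded norm and that $\|\xi_j\|\ge1/2$ on $W_2$.

The sum $\sum_{i\in W_1,j\in W_2}|J_{ij}|$ is a convex function of the remaining signs, with Lipschitz constant $C|W|/\sqrt P$. Its mean is at least $c|W|^2/\sqrt P$ by Khintchine's inequality. By (2), it falls below half its mean with probability at most $Ce^{-c|W|^2}$. This is summable over the at most $2^N$ sets $W$.

**(G4).** There are at most $\exp(C\lambda^6\delta N)$ choices for a set containing the supports. Given that set, there are at most $\exp(C\delta N\log\lambda)$ choices for each $y_a$. The number of families is therefore at most $\exp(Cn\delta N\log\lambda)$.

For a fixed family put $S=\sum_ay_ay_a^T$. Near-orthogonality gives $\|S\|\le9\delta N$ and $\|S\|_F\le9\sqrt n\,\delta N$. The Hanson–Wright inequality [13, Theorem 6.2.1], applied to the independent variables $\xi_i^\mu$, gives

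$$\mathbb P\big(|\operatorname{tr}JS|>u\big)\le2\exp\Big(-cP\min\Big\{\frac{u^2}{\|S\|_F^2},\frac u{\|S\|}\Big\}\Big).$$

For $u=C'nN\delta^{3/2}\sqrt{\log\lambda}$ with $C'\ge1$, the right side is at most $2\exp(-cC'n\delta N\log\lambda)$. Taking $C'$ large allows a union bound over all families and all $\delta$. ∎
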